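# A Sharp Tolerance Threshold for Warm-Started Gradient Descent in Convex Retrospective Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Retrospective Approximation (RA) minimizes an expectation by solving sample-path problems of growing size $M_k$ to a gradient tolerance $c\sigma/\sqrt{M_k}$, starting each solve from an average of past solutions. The original rate theorem accepts every constant $c$, but its bound deteriorates with the conditioning of the problem. We determine when this dependence can be removed for smooth convex losses, gradient noise of high effective rank, and gradient descent with step $1/L$ as the solver. If the newest solution has weight $\gamma\in(0,1]$ in the average, the threshold is $c^*(\gamma)=\sqrt{2/(2-\gamma)}$. For $c\ge c^*(\gamma)$, outside an event of small probability, the expected optimality gap is $O(M_k^{-1/2})$ and the work is $O(M_k^{3/2})$, with constants free of dimension and conditioning. For $1<c<c^*(\gamma)$, we construct a geometric schedule and, for each finite horizon, a high-dimensional problem on which both bounds fail by a power of $M_k$. Cold starts attain both bounds on the same problems. Without averaging, the threshold is $\sqrt2$ for every geometric schedule.

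## 1. Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E[F(x,Y)],\tag{Q}$$

where $F(\cdot,Y)$ is convex and $L$-smooth, and $\nabla F(x,Y)$ has variance at most $\sigma^2$. We write $x^*$ for a minimizer, $f^*=f(x^*)$, and $f_M$ for the average of $M$ independent copies of $F(\cdot,Y)$.

Retrospective Approximation [2, 6, 14, 15] hands the functions $f_{M_1},f_{M_2},\dots$ to a deterministic solver. In the version proposed in [2], the $k$-th solve starts from a weighted average of past solutions and ends at a point $X_k$ with $\|\nabla f_{M_k}(X_k)\|\le\epsilon_k$. The analysis there rests on a moment version of the growth condition

$$\|\nabla f_M(x)-\nabla f_M(x^*)\|\ge\Lambda\|x-x^*\|.\tag{G}$$

For geometrically growing sample sizes and $\epsilon_k=c\sigma/\sqrt{M_k}$, the proof of [2, Theorem 3] bounds $\mathbb E\|\nabla f(X_k)\|$ by $(L/\Lambda)(c+1)\sigma/\sqrt{M_k}$. In this bound a smaller $c$ is always better, and the warm start plays no part. The bound says little about ill-conditioned problems, so we ask which guarantees hold uniformly in $\Lambda$ and $d$.

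For gradient descent and noise spread over many directions, the answer depends on whether $c$ reaches

$$c^*(\gamma):=\sqrt{2/(2-\gamma)},$$

where $\gamma$ is the weight of the newest solution. Our main result is a lower bound for $1<c<c^*(\gamma)$. For suitable geometric schedules, and for all of them when $\gamma=1$, warm starts can make RA both polynomially less accurate and polynomially more expensive than restarting every solve from $X_0$. The examples are convex, have additive noise, and satisfy all four assumptions of [2]. A matching upper bound shows that this cannot happen when $c\ge c^*(\gamma)$.

The threshold has an informal explanation. Take $L=1$ and $\delta=\sigma/\sqrt{M_k}$. Making $N$ steps above the tolerance contributes about $-c^2N^2\delta^2$ to the squared distance from $x^*$. Following the sampling error during those steps contributes up to $2N^2\delta^2$. Averaging contributes a further $-(1-\gamma)c^2N^2\delta^2$, and the three terms balance when $(2-\gamma)c^2=2$. The difficulty is to realize this balance repeatedly, with identically distributed samples and an objective fixed before they are drawn.

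Stopping at a multiple of the noise level is the discrepancy principle of inverse problems [5, 9, 11], and a related gradient test appears in [12]. In particular, [9] shows that a large enough multiple makes the error decrease until stopping. Those results concern one solve on one data set, whereas our loss accumulates across solves. The RA literature treats warm starts as a source of savings, in theory [14] and in experiments [7]. Ash and Adams [3] observed that warm starts damage generalization in neural networks, but found no significant damage for logistic regression. Shin et al. [16] attribute the damage to memorized noise, using a combinatorial model in which warm starts are less accurate but faster. We know of no earlier polynomial separation of our kind for convex RA, or of a threshold that links the tolerance to the averaging weight.

## 2. Retrospective Approximation

Algorithm 1 lists the method we analyze. The $\sigma$-algebra $\mathcal F_k$ records the first $k$ outer iterations.

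```
Algorithm 1: RA with gradient descent
input: initial guess X_0; constant c; sample sizes M_k; weights γ_k in [0,1].
Set X̄_0 = X_0.
for k = 1, 2, ... do
    1. Draw M_k fresh samples and set ε_k = cσ/√M_k.
    2. From x_0 = X̄_{k-1}, iterate x_{t+1} = x_t − ∇f_{M_k}(x_t)/L.
       Stop at the first index N_k ≥ 0 with ‖∇f_{M_k}(x_{N_k})‖ ≤ ε_k.
    3. Set X_k = x_{N_k} and X̄_k = (1 − γ_k) X̄_{k-1} + γ_k X_k.
end
```

Weights $W_k$ in [2] correspond to $\gamma_k=W_k/\sum_{j\le k}W_j$. In particular $\gamma_1=1$ there, and our theorems allow any $\gamma_1$. The choice $\gamma_k\equiv1$ is the plain warm start of [14], and $\gamma_k\equiv0$ is the *cold start*. We count evaluations of $\nabla F$ through

$$\mathrm{Work}_k:=\sum_{j\le k}M_j(N_j+1).$$

## 3. Main Results

This section states the lower bound, the upper bound, and the resulting threshold. The proofs are in Section 5.

### 3.1. Assumptions

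Let $h(x,Y):=\nabla F(x,Y)-\nabla f(x)$. The noise is *additive* if $h$ does not depend on $x$.

**Assumption 1 (Convex Smooth Integrand)** *Almost surely $F(\cdot,Y)$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $x^*$.*

**Assumption 2 (Diffuse Noise)** *For all $x$ and all unit vectors $v$,*

$$\mathbb E\|h(x,Y)\|^2\le\sigma^2,\qquad \mathbb E\langle h(x,Y),v\rangle^2\le\omega^2\sigma^2,\qquad \operatorname{Var}\|h(x,Y)\|^2\le2M_1\omega^2\sigma^4.$$

The number $\omega^{-2}$ plays the role of an effective rank. Isotropic Gaussian noise has $\omega=d^{-1/2}$. Assumptions 1 and 2 are stronger than their counterparts in [2], but we do not assume (G).

**Assumption 3 (Sample Sizes and Weights)** *The size $M_1$ is deterministic, $M_k\in\mathcal F_{k-1}$, $\gamma_k\in\mathcal F_k$, and $M_{k+1}\ge c_1M_k$ for a constant $c_1>1$.*

A *geometric schedule* is a deterministic sequence of integers with $1<c_1\le M_{k+1}/M_k\le\bar c_1<\infty$.

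### 3.2. Main Theorems

The lower bound comes first.

**Theorem 1 (Polynomial Loss Below the Threshold)** *Fix a geometric schedule, let $\gamma_k=\gamma\in(0,1]$ for $k\ge2$, and suppose*

$$1<c^2<1+\frac{\gamma^2}{1-(1-\gamma)^2/\bar c_1}.\tag{1}$$

*There are $\theta\in(0,1)$ and $\kappa,C>0$, depending only on $(c,\gamma,c_1,\bar c_1,M_1)$, with the following property. For every $K$ and every $d\ge CM_K^2$, there are a problem on $\mathbb R^d$ and an initial guess such that:*

*(i) the noise is additive, Assumptions 1 and 2 hold with $L=\sigma=1$ and $\omega=d^{-1/2}$, every sample path satisfies (G) for some fixed $\Lambda>0$, and $\|X_0-x^*\|\le C$;*

*(ii) with probability at least $1-CM_K^2/d$, for all $k\le K$,*

$$\min\{f(X_k),f(\bar X_k)\}-f^*\ge\kappa M_k^{-(1-\theta)/2},\qquad \mathrm{Work}_k\ge\kappa M_k^{(3+\theta)/2},\qquad \|\nabla f(X_k)\|\ge\kappa M_k^{-1/2}.$$

*With the other parameters fixed, $\theta$ can be chosen to tend to $1$ as $c\downarrow1$.*

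The problem, and with it $\Lambda$, depends on $K$. Thus Theorem 1 restricts uniform guarantees and does not contradict [2]. The next theorem shows that a slightly looser tolerance removes the loss.

**Theorem 2 (Conditioning-Free Rates Above the Threshold)** *Let Assumptions 1–3 hold, with $\gamma_k\le\gamma\in[0,1]$ for $k\ge2$. Suppose $c>1$ and $c\ge c^*(\gamma)$, and put $D:=\|X_0-x^*\|+\sigma/(L\sqrt{M_1})$. There is $C=C(c,c_1)$ such that, for every $K$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-CK\omega$ on which, for all $k\le K$,*

$$\|X_k-x^*\|\le CD,\qquad N_k\le\frac{CLD}{\sigma}M_k^{1/2},\qquad \mathrm{Work}_k\le\frac{CLD}{\sigma}M_k^{3/2}.$$

*Moreover, for $k\le K$,*

$$\mathbb E\big[\sqrt{M_k}\,(f(X_k)-f^*)\,\mathbf 1_{\mathcal G}\big]\le CD(\sigma+LD).$$

*If the noise is additive, then $\|\nabla f(X_k)\|\le2\epsilon_k$ and $f(X_k)-f^*\le CD\sigma/\sqrt{M_k}$ on $\mathcal G$.*

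Since $K=O(\log M_K)$, Theorem 2 is informative once the effective rank is large compared with $\log^2M_K$. Taking $\gamma=0$ shows that cold starts succeed on the problems of Theorem 1 when $d$ is large. Within the horizon, they reach gradient norm $\varepsilon$ with work $O(\varepsilon^{-3})$, while warm starts need $\Omega(\varepsilon^{-3-\theta})$.

Call $c$ *safe* for a weight $\gamma$ and a schedule if the conclusions of Theorem 2 hold, with $\gamma_k=\gamma$ for $k\ge2$, on every problem satisfying Assumptions 1 and 2. Here $C$ may depend on $c$, $\gamma$, and the schedule.

**Theorem 3 (Sharp Threshold)** *Let $c>1$ and $\gamma\in(0,1]$. Then $c$ is safe for every geometric schedule if and only if $c\ge c^*(\gamma)$. For $\gamma=1$ and any single geometric schedule, $c$ is safe if and only if $c\ge\sqrt2$.*

This gives a reason to average, as [2] does. For $1<c<\sqrt2$, plain warm starts are unsafe, but every weight $\gamma\le2-2/c^2$ is safe.

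For one fixed schedule and $\gamma<1$, a window remains between Theorems 1 and 2. With doubling sample sizes and $\gamma=1/2$, it runs from $\sqrt{9/7}\approx1.134$ to $\sqrt{4/3}\approx1.155$. We do not close this window, identify the best $\theta$, or treat quasi-Newton solvers.

## 4. Examples

Both examples below are analytical and have the form $F(x,Y)=f(x)-\langle Y,x\rangle$ with $\sigma=1$. Write $\delta_k:=M_k^{-1/2}$, and let $\zeta_k$ be the mean of the $k$-th sample.

### 4.1. Poorly-Conditioned Quadratics

Take $f(x)=\frac\Lambda2\|x\|^2$. Whatever the solver, a point that meets the tolerance satisfies

$$f(X_k)\ge\frac{(\|\zeta_k\|-c\delta_k)_+^2}{2\Lambda}.$$

If $Y$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $d$ is large, then $\|\zeta_k\|=\delta_k$ with high probability. Hence no bound on the gap that is free of $\Lambda$ exists for $c<1$.

If $d=1$ and $Y$ is standard normal, then $\|\zeta_k\|\ge(c+1)\delta_k$ with a positive probability that does not depend on $k$. So some condition like a small $\omega$ is needed to make the failure probability in Theorem 2 small at a fixed $c$.

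### 4.2. Distances to Thickened Cubes

The example behind Theorem 1 again takes $Y$ uniform on $\{\pm e_1,\dots,\pm e_d\}$. With $\mathbb B_p$ the unit $\ell_p$ ball, define

$$\mathcal C_i:=\tau_i\mathbb B_\infty+\mu_i\mathbb B_1,\qquad \psi:=\sum_ig_i\operatorname{dist}(\cdot,\mathcal C_i),\qquad f(x):=\min_y\Big\{\psi(y)+\tfrac12\|x-y\|^2\Big\}.\tag{2}$$

The Moreau envelope $f$ is convex and $1$-smooth, and $\nabla f(x)=x-\operatorname{prox}_\psi(x)$, where $\operatorname{prox}_\psi(x)$ is the minimizer in (2) [4]. An inner iteration therefore reads

$$y_t=\operatorname{prox}_\psi(x_t),\qquad \nabla f_{M_k}(x_t)=x_t-y_t-\zeta_k,\qquad x_{t+1}=y_t+\zeta_k.\tag{3}$$

The outer iterations will be grouped into epochs. In epoch $i$ the solver travels toward $\mathcal C_i$ at speed about $g_i$, and meanwhile accumulates noise on the newly sampled coordinates. These entries lie below $\tau_i$, so the $i$-th term of $\psi$ does not see them. They do place the iterate far from $\mathcal C_{i+1}$, whose slope is still too small to keep the solver running. Once the tolerance has shrunk enough, the solver must undo that displacement, and under (1) it accumulates a longer one while doing so.

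## 5. Supplementary Materials

### 5.1. Proof of Theorem 1

Recording a sample in the coordinates of an iterate is a familiar device in lower bounds for stochastic convex optimization; see, for example, [1]. Our use of it rests on the following lemma. Vector inequalities are entrywise, and $x|_E$ denotes $x$ with its entries outside $E$ set to zero.

**Lemma 4 (Proximal Step)** *Let $\psi$ in (2) have $p$ terms, with $g_l,\tau_l>0$ and $\mu_l\ge0$. Let $x\ge0$ and $y=\operatorname{prox}_\psi(x)$.*

*(i) The function $z\mapsto\operatorname{dist}(z,\mathcal C_l)$ depends only on $(|z|-\tau_l)_+$ and is nondecreasing in each entry of that vector.*

*(ii) We have $y\ge0$ and $x-y=\sum_lu_l$. Each $u_l$ is nonnegative, vanishes on the coordinates where $x<\tau_l$, and satisfies $\|u_l\|\le g_l$, with equality if $y\notin\mathcal C_l$.*

*(iii) $\operatorname{dist}(y,\mathcal C_l)\le(\operatorname{dist}(x,\mathcal C_l)-g_l)_+$.*

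*(iv) If $x\in\mathcal C_l$ for all $l<p$, then $\|x-y\|\le g_p$.*

**Proof** Part (i) follows from

$$\operatorname{dist}(z,\mathcal C_l)=\min\big\{\|(|z|-\tau_l-v)_+\|:\ v\ge0,\ \|v\|_1\le\mu_l\big\}.$$

Replacing $y$ by $|y|$ cannot increase the objective in (2), so $y\ge0$. Optimality gives $x-y=\sum_lu_l$ with $u_l\in g_l\,\partial\operatorname{dist}(\cdot,\mathcal C_l)(y)$. By (i), $u_l$ is nonnegative and vanishes wherever $y<\tau_l$. In particular $y\le x$. Subgradients of a distance function have norm at most one, with equality outside the set. This proves (ii).

If $y\notin\mathcal C_l$, then

$$g_l\operatorname{dist}(x,\mathcal C_l)-g_l\operatorname{dist}(y,\mathcal C_l)\ge\langle u_l,x-y\rangle\ge\|u_l\|^2=g_l^2,$$

where the first inequality is convexity and the second uses the nonnegativity in (ii). This proves (iii).

In (iv), $\psi$ has a subgradient $v$ at $x$ with $\|v\|\le g_p$. Monotonicity of $\partial\psi$ gives $\langle v-(x-y),x-y\rangle\ge0$, so $\|x-y\|\le g_p$. ■

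We also use the support-function bound, valid for every unit vector $v$,

$$\operatorname{dist}(x,\mathcal C_l)\ge\langle v,x\rangle-\tau_l\|v\|_1-\mu_l\|v\|_\infty.\tag{4}$$

**Proof of Theorem 1**

*Step 1: constants.* Put $\rho:=1-\gamma$, with $0^0=1$, and $\Gamma:=\gamma(1-\rho^2/\bar c_1)^{-1/2}\in[\gamma,1]$. By (1), we can choose $a\in(0,1)$ with

$$c^2-1<a^2<\min\{c_1(c^2-1),\ \Gamma^2\}.$$

For $\eta>0$ let $\eta':=21\eta/\gamma^2$ and $\underline n:=2\log(10/\eta)/\log\bar c_1$. Fix $\eta$ so small that

$$(1-\eta)a^2>c^2-1,\qquad \eta'\le\frac12,\qquad \gamma^2\sum_{0\le j<\underline n}(\rho^j-\eta')_+^2\,\bar c_1^{-j}\ge\Big(\frac{\Gamma+a}2\Big)^2.\tag{5}$$

This is possible because the left side of the last inequality tends to $\Gamma^2$ as $\eta\to0$. Define

$$R:=\frac{10}{a\eta},\quad \bar R:=R\sqrt{\bar c_1},\quad A:=\frac{\Gamma+a}{2a},\quad q:=\frac3a,\quad \bar n:=1+\frac{2\log R}{\log c_1},\quad T_1:=\frac{\bar n(q+1)}\eta.$$

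Then $1<A<R$ and $\gamma T_1\ge168$.

Let $k_0=1$, and let $k_{i+1}$ be the first $k$ with $M_k\ge R^2M_{k_i}$. *Epoch $i$* consists of the iterations $k_i\le k<k_{i+1}$. Its length lies between $\underline n$ and $\bar n$. Put $s_i:=\delta_{k_i}$ and $g_i:=as_i$. For $k$ in epoch $i$,

$$R\le\frac{s_i}{s_{i+1}}\le\bar R,\qquad g_{i+1}\le\frac{\eta a^2s_i}{10},\qquad g_{i+1}^2\le\frac{a^2\delta_k^2}{c_1}\le(c^2-1)\delta_k^2.\tag{6}$$

*Step 2: reduction to a deterministic run.* Let $I\ge1$ be minimal with $K<k_{I+1}$. Epochs $0,\dots,I$ use $m=O(M_K)$ samples. With probability at least $1-m^2/d$, these samples occupy distinct coordinates, none of which is the first.

Our objective will be invariant under signed permutations of the coordinates. On this event we may therefore assume that the samples are $e_2,e_3,\dots$, in that order. The run is then deterministic, and $\zeta_k=\mathbf 1_{S_k}/M_k$ for disjoint sets $S_k$ of size $M_k$. Put $E_0:=\{1\}$. For $i\ge1$, let $E_i$ be the union of the sets $S_k$ in epoch $i$.

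*Step 3: the induction.* We choose numbers $T_2,T_3,\dots$ recursively and set

$$\tau_1=3T_1s_1^2,\quad \mu_1=0,\quad X_0=(\tau_1+g_1T_1)e_1,\quad \tau_{i+1}=\eta T_is_i^2,\quad \mu_{i+1}=\eta T_i\quad(i\ge1).$$

Let $\psi_i$ be the sum of the first $i$ terms of $\psi$. The following observation keeps the recursion from being circular.

(★) If $\psi$ is replaced by a larger convex function that agrees with it at every point $y_t$ generated so far, then those proximal points do not change. By (3), neither does the run so far.

Write $w_i:=\bar X_{k_i-1}$. The induction hypothesis at $i$ is that $T_1,\dots,T_i$ have been chosen, and that the run with $\psi_i$ completes epochs $0,\dots,i-1$ with these properties.

(a) For $1\le l<i$, we have $A\le T_{l+1}s_{l+1}/(T_ls_l)\le2/a$.

(b) All points $x_t,y_t$ generated so far, and $w_i$, are nonnegative with $\ell_1$ norm at most $\eta T_i$.

(c) For $l\le i$, we have $\operatorname{dist}(w_i,\mathcal C_l)\le g_lT_i$.

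(d) We have $\operatorname{dist}(w_i|_{E_{i-1}},\mathcal C_i)\ge(1-18\eta/\gamma^2)g_iT_i$, and the entries of $w_i$ on $E_{i-1}$ are below $\tau_l$ for every $l<i$.

For $i=1$, we have $\nabla f(X_0)=g_1e_1$. By (6), every iteration of epoch $0$ stops immediately, so $w_1=X_0$ whatever the value of $\gamma_1$. Since $\|X_0\|_1\le4T_1s_1\le4T_1/R$, properties (a)–(d) hold.

Now assume them at some $i\le I$. By (b), all earlier proximal points lie in $\mathcal C_{i+1}$, so (★) lets us pass to $\psi_{i+1}$. We run epoch $i$ with this function. For $l<i$, property (a) and (6) give $T_{l+1}\ge RT_l$ and $T_{l+1}s_{l+1}^2\le(\eta/5)T_ls_l^2$. Consequently

$$2T_is_i^2<\tau_l\qquad\text{for all }l\le i.\tag{7}$$

*Step 4: upper bound on the inner iterations.* Define the convex function

$$r(x):=\max_{l\le i}\ \operatorname{dist}(x,\mathcal C_l)/g_l.$$

We claim that, for $k=k_i+j$ in epoch $i$,

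$$r(\bar X_{k-1})\le\rho^jT_i+q,\qquad N_k\le\rho^jT_i+q+1\le2T_i,\qquad r(X_k)\le q.\tag{8}$$

The first inequality holds at $j=0$ by (c). Assume it at $j$. All iterates remain nonnegative by Lemma 4(ii).

The warm start vanishes on $S_k$. For $t\le2T_i$, the entries of $x_t$ on $S_k$ are therefore at most $t/M_k\le2T_is_i^2$. By (7) and parts (i) and (iii) of Lemma 4,

$$r(x_{t+1})=r(y_t)\le(r(x_t)-1)_+\qquad\text{whenever }t+1\le2T_i.\tag{9}$$

If $r(x_t)=0$, then

$$\|x_t-y_t-\zeta_k\|^2\le\|x_t-y_t\|^2+\delta_k^2\le g_{i+1}^2+\delta_k^2\le c^2\delta_k^2,$$

where the three inequalities use nonnegativity, Lemma 4(iv), and (6). So the solver stops at or before the first such $t$, which proves the bound on $N_k$.

Suppose instead that $t\le N_k$ and $r(y_t)>0$. Some $u_l$ with $l\le i$ then has norm $g_l\ge g_i$ and vanishes on $S_k$. On $S_k$ only $u_{i+1}$ can be nonzero. Splitting the coordinates into $S_k$ and its complement, and using (6) and (5), we obtain

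$$\|x_t-y_t-\zeta_k\|^2\ge g_i^2+(\delta_k-g_{i+1})^2\ge\delta_k^2+(1-\eta)a^2s_i^2>c^2\delta_k^2.$$

Thus $r(y_{N_k})=0$. The stopping test also gives

$$\|X_k-y_{N_k}\|\le(c+1)\delta_k\le3s_i,\tag{10}$$

so $r(X_k)\le q$. Convexity of $r$ yields $r(\bar X_k)\le\rho^{j+1}T_i+q$, and (8) follows by induction.

Put $\Sigma_j:=\gamma\sum_{j'<j}N_{k_i+j'}$. For $j$ up to the length of the epoch, (8) and the choice of $T_1$ give

$$\Sigma_j\le(1-\rho^j+\eta)T_i\le2T_i.\tag{11}$$

*Step 5: lower bound on the inner iterations.* For $k=k_i+j$, the difference $X_k-w_i$ is the sum of the inner steps of iteration $k$ and $\gamma$ times the earlier inner steps of the epoch.

The entries on $E_{i-1}$ never exceed those of $w_i$. By (d), only $u_i$ and $u_{i+1}$ act there, so each inner step moves these entries by at most $g_i+g_{i+1}\le(1+\eta)g_i$ in norm. Also $\operatorname{dist}(X_k|_{E_{i-1}},\mathcal C_i)\le qg_i$ by Lemma 4(i) and (8). Comparison with (d) gives

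$$(1+\eta)(N_k+\Sigma_j)\ge(1-18\eta/\gamma^2)T_i-q.$$

Using $q\le\eta T_i$ and (11), we conclude that

$$N_{k_i+j}\ge(\rho^j-\eta')T_i,\qquad\text{and in particular}\qquad N_{k_i}\ge T_i/2.\tag{12}$$

*Step 6: closing the induction.* The noise accumulated during the epoch is

$$z:=\gamma\sum_{k\text{ in epoch }i}N_k\zeta_k.$$

Define $T_{i+1}:=\|z\|/g_{i+1}$. The vectors $\zeta_k$ have disjoint supports, and $\delta_{k_i+j}^2\ge s_i^2\bar c_1^{-j}$. Hence (5), (11), and (12) give

$$\frac{\Gamma+a}2\,T_is_i\le\|z\|\le2T_is_i,\qquad \|z\|_1\le2T_i,\qquad \|z\|_\infty\le2T_is_i^2.\tag{13}$$

This proves (a) at $i+1$, and so $T_{i+1}\ge RT_i$.

An inner step increases the $\ell_1$ norm by at most one. Every point of epoch $i$ therefore has $\ell_1$ norm at most $\eta T_i+4T_i\le\eta T_{i+1}$, which proves (b).

Throughout the epoch, the entries on $E_i$ are at most $2T_is_i^2$. By (7), this proves the second half of (d) and shows that only $u_{i+1}$ acts on $E_i$. It follows that

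$$0\le w_{i+1}|_{E_i}\le z,\qquad \big\|z-w_{i+1}|_{E_i}\big\|\le2T_ig_{i+1}\le\eta T_is_i.$$

Apply (4) with $v=z/\|z\|$. By (13), which includes $\|z\|\ge\gamma T_is_i/2$,

$$\operatorname{dist}(w_{i+1}|_{E_i},\mathcal C_{i+1})\ge\|z\|-\eta T_is_i-\frac{4\eta T_i^2s_i^2}{\|z\|}\ge\Big(1-\frac{18\eta}{\gamma^2}\Big)\|z\|.$$

This is the first half of (d).

Outside $E_i$ we have $0\le w_{i+1}\le w_i$, so that part of $w_{i+1}$ lies in $\mu_{i+1}\mathbb B_1$. Hence $\operatorname{dist}(w_{i+1},\mathcal C_{i+1})\le\|z\|=g_{i+1}T_{i+1}$. Step 4 gives $r(w_{i+1})\le2T_i\le T_{i+1}$. This proves (c) and completes the induction.

*Step 7: the three lower bounds.* Take $\psi=\psi_{I+1}$, so that $f^*=f(0)=0$. Let $k$ belong to epoch $i\in\{1,\dots,I\}$, and let $x\in\{X_k,\bar X_k\}$.

The unit vector $v=\zeta_{k_i}/s_i$ has $\|v\|_1=1/s_i$ and $\|v\|_\infty=s_i$. Only $u_{i+1}$ acts on its support during the epoch, so $\langle v,x\rangle\ge\gamma N_{k_i}s_i-4T_ig_{i+1}$. By (4), (6), and (12),

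$$\operatorname{dist}(x,\mathcal C_{i+1})\ge(\gamma/2-3\eta)T_is_i\ge\gamma T_is_i/4>3s_i.\tag{14}$$

Keeping only the term $i+1$ in (2) gives

$$f(x)\ge g_{i+1}\operatorname{dist}(x,\mathcal C_{i+1})-g_{i+1}^2/2\ge\gamma T_is_ig_{i+1}/8.$$

By (10) and (14), $y_{N_k}\notin\mathcal C_{i+1}$, so $\|\nabla f(X_k)\|\ge g_{i+1}$. By (12), $\mathrm{Work}_k\ge T_i/(2s_i^2)$.

Set $\theta:=\log A/\log\bar R\in(0,1)$. Since $\sqrt{M_k/M_1}\le\bar R^{\,i+1}$, property (a) gives

$$T_is_i\ge A^{-2}T_1s_1(M_k/M_1)^{\theta/2}.$$

Together with $g_{i+1}\ge a\delta_k/\bar R$ and $s_i\le\bar R\delta_k$, this proves the three bounds in (ii). In epoch $0$ we have $X_k=\bar X_k=X_0$ and $M_k\le R^2M_1$, so they hold there after reducing $\kappa$.

As $c\downarrow1$, take $a^2=(1+c_1)(c^2-1)/2$. A single $\eta$ then satisfies (5) for all $c$ close to $1$, and

$$\theta=\frac{\log\big((\Gamma+a)/(2a)\big)}{\log\big(10\sqrt{\bar c_1}/(a\eta)\big)}\longrightarrow1.$$

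*Step 8: the growth condition.* We check that $\psi(y_t)>0$ at each of the finitely many proximal points of the run. In epoch $0$, the only such point is $X_0-g_1e_1\notin\mathcal C_1$. In epoch $i\ge1$, if $t\le N_k-2$, then $r(y_t)=r(x_{t+1})>0$, because the solver does not stop at $t+1$. The last two proximal points of an iteration lie within $3s_i$ of $X_k$, hence outside $\mathcal C_{i+1}$ by (14).

By (★), replacing $\psi$ with $\max\{\psi,\lambda\|\cdot\|^2\}$ leaves the run unchanged for small $\lambda>0$. The new envelope $f$ is at least as large as the old one and has the same symmetries. It satisfies $f(0)=0$ and $f(x)\ge\Lambda\|x\|^2$, where $\Lambda=\lambda/(1+2\lambda)$. Convexity gives $\|\nabla f(x)\|\ge\Lambda\|x\|$, which is (G) because the noise is additive.

Finally, $\|Y\|=1$ and $\mathbb E[YY^\top]=d^{-1}\mathrm{Id}$, so Assumption 2 holds with $\omega=d^{-1/2}$. Also $\|X_0\|\le T_1$. This proves (i). ■

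### 5.2. Proof of Theorem 2

Dividing $F$ by $L$ and translating, we may assume $L=1$ and $x^*=0$. In this subsection, $C$ denotes constants that depend only on $c$ and $c_1$.

For convex $1$-smooth $\phi$, we use the following facts [13, Theorem 2.1.5]. The map $x\mapsto x-\nabla\phi(x)$ is nonexpansive, and

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{15}$$

Nonexpansiveness implies that gradient norms do not increase along gradient descent. The next lemma is a potential inequality of the kind studied in [17].

**Lemma 5 (Progress Above the Tolerance)** *Let $\phi$ be convex and $1$-smooth, and let $x_{t+1}=x_t-\nabla\phi(x_t)$. If $\|\nabla\phi(x_t)\|\ge\epsilon$ for all $t<n$, then for every $z$,*

$$\|x_n-z\|^2\le\|x_0-z\|^2-2n\big(\phi(x_n)-\phi(z)\big)-n(n-1)\epsilon^2.$$

**Proof** Put $p_t:=\phi(x_t)-\frac12\|\nabla\phi(x_t)\|^2$. Convexity gives

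$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\big(p_t-\phi(z)\big).$$

By (15), $p_t\ge p_{t+1}+\|\nabla\phi(x_{t+1})\|^2\ge\phi(x_{t+1})$. Hence $p_t\ge\phi(x_n)+(n-1-t)\epsilon^2$ for $t<n$. Summing over $t$ finishes the proof. ■

The next two lemmas concern one outer iteration, conditionally on the past. Fix $x_0$ and $M\ge M_1$, and write

$$\phi:=f_M,\qquad \delta:=\sigma/\sqrt M,\qquad \xi(x):=\nabla\phi(x)-\nabla f(x).$$

Let $x_t$ be gradient descent on $\phi$, continued beyond its stopping index $N$. The first lemma combines the nonexpansiveness argument of [10] with a second-moment argument in the manner of [8].

**Lemma 6 (Gradient Error Along the Path)** *For each fixed $t$, $\mathbb E\|\xi(x_t)\|\le\delta+6t\sigma/M$.*

**Proof** Write $\|V\|_{L_2}:=(\mathbb E\|V\|^2)^{1/2}$ and $\beta:=t\sigma/M$. Let $x_t^{(j)}$ be the iterate obtained when $F(\cdot,Y_j)$ is replaced by $f$. It is independent of $Y_j$, and nonexpansiveness gives

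$$\|x_t-x_t^{(j)}\|_{L_2}\le\frac1M\sum_{s<t}\|h(x_s^{(j)},Y_j)\|_{L_2}\le\beta.$$

Set $V_j:=h(x_t^{(j)},Y_j)$. Since $h(\cdot,Y)$ is $2$-Lipschitz, $\xi(x_t)$ is within $2\beta$ of $M^{-1}\sum_jV_j$ in $L_2$.

Let $\mathbb E_j$ integrate over $Y_j$ alone. Then $\mathbb E_jV_j=0$ and $\|V_j\|_{L_2}\le\sigma$. For $l\ne j$, the vector $h(x_t^{(l)},Y_j)$ does not depend on $Y_l$, so

$$\|V_j-\mathbb E_lV_j\|_{L_2}\le\|V_j-h(x_t^{(l)},Y_j)\|_{L_2}\le4\beta.$$

Therefore

$$\mathbb E\langle V_j,V_l\rangle=\mathbb E\langle V_j-\mathbb E_lV_j,\ V_l-\mathbb E_jV_l\rangle\le16\beta^2.$$

It follows that $\|M^{-1}\sum_jV_j\|_{L_2}\le\delta+4\beta$. ■

**Lemma 7 (One Outer Iteration)** *Let $c>1$ and $B\ge\max\{\|x_0\|,\delta\}$. The event $\mathcal A:=\{\|\xi(0)\|\le(1+c)\delta/2\}$ has probability at least $1-C\omega$, and the following hold.*

*(i) On $\mathcal A$, $N\le CB/\delta$ and $\|x_N\|\le CB$.*

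*(ii) There is $Z\ge0$ with $\mathbb EZ\le C\omega B^2$ such that, on $\mathcal A$, every $\gamma'\in[0,1]$ with $(2-\gamma')c^2\ge2$ satisfies*

$$\|(1-\gamma')x_0+\gamma'x_N\|^2\le\|x_0\|^2+CB\delta+Z.$$

*(iii) $\mathbb E[(f(x_N)-f^*)\mathbf 1_{\mathcal A}]\le CB(\sigma+B)/\sqrt M$.*

**Proof** Fix a deterministic $x$, and let $\Sigma$ be the covariance of $h(x,Y)$. Assumption 2 gives $\operatorname{tr}\Sigma^2\le\omega^2\sigma^4$. The diagonal and off-diagonal terms in the expansion of $\|\xi(x)\|^2$ are uncorrelated, so

$$\operatorname{Var}\|\xi(x)\|^2=\frac{\operatorname{Var}\|h(x,Y)\|^2+2(M-1)\operatorname{tr}\Sigma^2}{M^3}\le4\omega^2\delta^4.$$

Thus, for deterministic $x$ and $v$,

$$\mathbb E\big(\|\xi(x)\|^2-\delta^2\big)_+\le2\omega\delta^2,\qquad \mathbb E|\langle\xi(x),v\rangle|\le\omega\delta\|v\|.\tag{16}$$

Markov's inequality gives $\mathbb P(\mathcal A^c)\le2\omega/(c-1)$.

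(i) Put $\xi_0:=\xi(0)=\nabla\phi(0)$. Apply Lemma 5 first with $z=0$, using $\phi(x_n)-\phi(0)\ge\langle\xi_0,x_n\rangle$, and then with $z=x_n$. For finite $n\le N$,

$$\|x_n\|^2\le\|x_0\|^2-2n\langle\xi_0,x_n\rangle-n(n-1)c^2\delta^2,\qquad \|x_n-x_0\|^2\ge n(n-1)c^2\delta^2.\tag{17}$$

The first inequality implies

$$\|x_n+n\xi_0\|^2+n(n-1)c^2\delta^2\le B^2+n^2\|\xi_0\|^2.$$

On $\mathcal A$ this gives $(n-1)c\delta\le B+n(1+c)\delta/2$. Hence

$$N\le\bar N:=\Big\lceil\frac{2(1+c)B}{(c-1)\delta}\Big\rceil\le\frac{CB}\delta,\qquad \|x_N\|\le B+2N\|\xi_0\|\le CB.$$

(ii) Let $\tilde x_t$ be gradient descent on $f$ from $x_0$. This sequence is deterministic, and $\|\tilde x_t\|\le B$. Lemma 5 applied to $f$, with $z=0$, $n=t+1$, and $\epsilon=\|\nabla f(\tilde x_t)\|$, gives $t\|\nabla f(\tilde x_t)\|\le B$. So the vectors

$$v_t:=(t+1)\tilde x_{t+1}-t\tilde x_t=\tilde x_{t+1}-t\nabla f(\tilde x_t)$$

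have norm at most $2B$. Define

$$Z:=2\sum_{t<\bar N}|\langle\xi_0,v_t\rangle|+\bar N\sum_{t<\bar N}\Big[\big(\|\xi_0\|^2-\delta^2\big)_++\big(\|\xi(\tilde x_t)\|^2-\delta^2\big)_+\Big].$$

By (16), $\mathbb EZ\le4\omega\bar N\delta B+4\omega\bar N^2\delta^2\le C\omega B^2$.

We have $N\tilde x_N=\sum_{t<N}v_t$, and nonexpansiveness gives $\|x_N-\tilde x_N\|\le\sum_{t<N}\|\xi(\tilde x_t)\|$. On $\mathcal A$ it follows that

$$-2N\langle\xi_0,x_N\rangle\le2\sum_{t<N}|\langle\xi_0,v_t\rangle|+N\sum_{t<N}\big(\|\xi_0\|^2+\|\xi(\tilde x_t)\|^2\big)\le2N^2\delta^2+Z.\tag{18}$$

Therefore

$$\begin{aligned}
\|(1-\gamma')x_0+\gamma'x_N\|^2
&=(1-\gamma')\|x_0\|^2+\gamma'\|x_N\|^2-\gamma'(1-\gamma')\|x_N-x_0\|^2\\
&\le\|x_0\|^2+\gamma'\big[2N^2\delta^2+Z-(2-\gamma')c^2N(N-1)\delta^2\big]\\
&\le\|x_0\|^2+2N\delta^2+Z,
\end{aligned}$$

where the first inequality combines (17) and (18), and the second uses $(2-\gamma')c^2\ge2$. Part (i) bounds $2N\delta^2$ by $CB\delta$.

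(iii) For $t\ge N$ we have $\|\nabla\phi(x_t)\|\le c\delta$, so $\|x_{\bar N}\|\le CB$ on $\mathcal A$. Convexity of $f$, applied to each step from $N$ to $\bar N$ and then between $x_{\bar N}$ and $0$, gives on $\mathcal A$

$$f(x_N)-f^*\le c\delta\sum_{t<\bar N}\big(c\delta+\|\xi(x_t)\|\big)+CB\big(c\delta+\|\xi(x_{\bar N})\|\big).$$

For $t\le\bar N$, Lemma 6 gives $\mathbb E\|\xi(x_t)\|\le(\sigma+CB)/\sqrt M$. Taking expectations proves (iii). ■

**Proof of Theorem 2** Write $\delta_k=\sigma/\sqrt{M_k}$, so that $\sum_k\delta_k\le CD$. Apply Lemma 7 to the first iteration with $B=D$. On the resulting event $\mathcal A_1$, we have $\|\bar X_1\|\le CD$ for any $\gamma_1$.

Now let $B=C_2D$, with $C_2\ge1$ chosen below. For $k\ge2$, let $\mathcal B_k\in\mathcal F_{k-1}$ be the event that the earlier iterations terminate and $\|\bar X_{k-1}\|\le B$. On $\mathcal B_k$, apply Lemma 7 conditionally to obtain $\mathcal A_k$ and $Z_k$. Outside $\mathcal B_k$, let $\mathcal A_k$ hold and set $Z_k=0$. Define

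$$\mathcal G:=\bigcap_{k\le K}\mathcal A_k\ \cap\ \Big\{\sum_{k=2}^KZ_k\le B^2/2\Big\}.$$

A union bound and Markov's inequality give $\mathbb P(\mathcal G)\ge1-CK\omega$.

For $k\ge2$ we have $(2-\gamma_k)c^2\ge2$. On $\mathcal G$, induction with Lemma 7(ii) gives

$$\|\bar X_k\|^2\le CD^2+CBD+B^2/2\le B^2,$$

provided $C_2$ is large enough; the constants $C$ here do not depend on $C_2$. Thus $\mathcal G\subseteq\mathcal B_k\cap\mathcal A_k$ for $2\le k\le K$.

Lemma 7(i) now bounds $\|X_k\|$ and $N_k$, and summing a geometric series bounds $\mathrm{Work}_k$. Lemma 7(iii), applied conditionally, bounds the expected gap.

If the noise is additive, then $\xi(\cdot)$ is constant within each iteration. On $\mathcal G$ we obtain $\|\nabla f(X_k)\|\le c\delta_k+(1+c)\delta_k/2\le2\epsilon_k$, and convexity gives $f(X_k)-f^*\le2\epsilon_k\|X_k\|$. Undoing the normalization yields the stated bounds. ■

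### 5.3. Proof of Theorem 3

**Proof** Sufficiency is Theorem 2. For necessity, let $1<c<c^*(\gamma)$.

If $\gamma=1$, the right side of (1) equals $2$, so (1) holds for every geometric schedule. In general, that right side tends to $2/(2-\gamma)$ as $\bar c_1\downarrow1$. Hence (1) holds for the schedule $M_{k+1}=\lceil c_1M_k\rceil$ when $c_1$ is close to $1$ and $M_1$ is large.

On the problems of Theorem 1, $L=\sigma=1$, and $D$ is bounded independently of $K$ and $d$. Given any proposed constant in Theorem 2, choose $K$ so large that $\kappa M_K^{(3+\theta)/2}$ exceeds the proposed bound on $\mathrm{Work}_K$. As $d\to\infty$, the event of Theorem 1 and the proposed event $\mathcal G$ would both have probability tending to one. They are disjoint, so $c$ is not safe. ■
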